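\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\lcm}{lcm}
\newcommand{\E}[1]{\mathbb{E}[#1]}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\amin}{\alpha_{\min}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Largest versus Mean Age-of-Information\\ in Lossless Clocked Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider updates that travel along a line of $m$ units, each with its own period and offset. Every hop takes one time step and never fails. For three units, Sch\"offauer and Wunder give a bound on the largest Age-of-Information (AoI) that is at most twice their estimate of the mean. We determine how far such a relation can be extended. If the periods differ by at most a factor $R$, the worst possible ratio of largest to mean AoI is $\Theta(R+\min\{m(R-1),\sqrt{mR}\})$, which is $\Theta(\sqrt m)$ for every fixed $R>1$. The main tool is an inequality that does not involve $m$: the largest AoI is $O(\mu(\mu+T_1)/\tau)$, where $\mu$ is the mean AoI, $T_1$ the period of the receiver and $\tau$ the shortest period. The square root also limits efficient analysis. For $R\le 2$, an upper bound within a factor $O(\sqrt m)$ of the largest AoI can be computed in polynomial time, while a factor $m^{1/2-\varepsilon}$ is NP-hard to achieve, even for polynomially bounded periods.
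\end{abstract}

\section{Introduction \& Related Research}

A controller that acts on remote measurements depends on the age of the data it uses, the Age-of-Information (AoI). Its typical performance is tied to the mean AoI, whereas a safety argument needs the largest value that can occur. The two are not equally easy to obtain. Imagine a sensor whose readings pass through many gateways, each of which forwards its newest reading on a timer. A simulation shows the typical age. But the timers may take extremely long to run through all of their relative positions, and the worst position may never be observed. One would therefore like to infer the largest AoI from the mean, or to read it off the parameters.

Sch\"offauer and Wunder \cite{SW} analyze such a clocked system with three units: a source, a network and a receiver. Without transmission failures, their bound on the largest AoI is at most twice their approximation of the mean, and both are short expressions in the parameters. We ask how much of this can be retained when the network consists of several clocked hops.

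Our \textbf{contribution} is an answer for lossless lines with arbitrary offsets. First, the largest AoI is at most quadratic in the mean AoI and the receiver's period, all measured in units of the shortest period, however long the line is (Theorem~\ref{th:quad}). Second, we construct lines that attain this bound up to a constant with three almost equal periods (Theorem~\ref{th:example}). More generally, we find the worst ratio of largest to mean AoI, up to absolute constants, for every length and every spread of the periods (Theorem~\ref{th:ratio}). Third, for $m$ units whose periods lie within a factor $2$, we give an efficiently computable bound that overestimates the largest AoI by a factor $O(\sqrt m)$. The exponent $1/2$ cannot be lowered unless $\mathrm{P}=\mathrm{NP}$ (Corollary~\ref{co:alg} and Theorem~\ref{th:hard}).

Among \textbf{related research}, \cite{SW} is the closest, and we adopt its model. Most work on the AoI follows \cite{Kaul} in assuming random update or service times. For lines of independent preemptive exponential servers \cite{Yates} or independent renewal links \cite{Kaswan}, the mean AoI is a sum of one term per hop. In a clocked line, common divisors of the periods make the hops dependent.

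Chains of periodic units are also studied in real-time systems, as cause-effect chains. The classical bound of Davare et al.\ \cite{Davare} adds up all periods and response times, and so ignores any alignment of the clocks. Finer analyses under the logical execution time model are given in \cite{Martinez,Kordon,Bini}. G\"unzel, Becker and Casini \cite{Shape} obtain the minimum, maximum and average latency of a given chain from one description of its latency curve. We are not aware of earlier results on the worst ratio of largest to mean age, or on the best approximation factor, when hop delays are short compared with the periods. (If each hop takes a full period of its sender, the ratio is trivially at most $2$.) Two ingredients below have known precedents. Bounding a chain by cutting it into segments is used in \cite{Cutting}, and the encoding of satisfiability by incongruences is due to Stockmeyer and Meyer \cite{SM}.

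We use the following \textbf{notation}:
\begin{itemize}
\item $x \bmod y$ is the remainder in $[0,y)$, also for negative $x$.
\item A \emph{clock} with period $T$ and offset $\Delta$ has the \emph{ticks} $\Delta+T\Z$. Periods are positive integers and offsets are integers.
\item Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute, unless a parameter is said to be fixed.
\end{itemize}

\section{System Model}

A \emph{line} consists of $m\ge3$ units. Unit $m$ generates updates, unit $1$ uses them, and each unit in between forwards the newest update it holds. Unit $i$ acts at the ticks of a clock with period $T_i$ and offset $\Delta_i$. We assume throughout:
\begin{itemize}
\item Generating or forwarding an update takes one time step.
\item The offsets are arbitrary.
\item No transmission fails.
\end{itemize}
With independent failures the AoI is unbounded, so the last assumption is needed for a largest value to exist.

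The update used in cycle $k$ of the receiver can be traced backwards. Put $t_1=\Delta_1+kT_1$ and
\begin{equation}
\label{eq:trace}
\begin{aligned}
w_{i+1}&=(t_i-1-\Delta_{i+1})\bmod T_{i+1},\\
t_{i+1}&=t_i-1-w_{i+1}.
\end{aligned}
\end{equation}
Then $t_i$ is the tick at which unit $i$ handled the update, and the AoI is $\alpha_k=t_1-t_m$. The sequence $(\alpha_k)$ is periodic. We write $\mu$, $\amin$ and $\amax$ for its mean, minimum and maximum. We put $\tau=\min_iT_i$ and call $\max_iT_i/\tau$ the \emph{spread} of the line.

For $m=3$ and $(T_1,T_2,T_3)=(A',N',B')$, this is the extended model of \cite{SW} with success probability $1$. With $X=T_2+T_3-\gcd(T_1,T_2)$ and a term $c\ge2$ that accounts for delays and offsets, \cite{SW} approximates $\mu$ by $X/2+c$ and bounds $\amax$ by $X+c$.

We call a line \emph{trivial} if every period divides $T_1$. Increasing $k$ by one then shifts every $t_i$ by $T_1$, so the AoI is constant.

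\section{Results for Arbitrary Lines}

Divide the units into groups of consecutive indices, and charge each group the least common multiple of its periods. Let $D$ be the smallest possible total charge. Thus $D=D_m$, where $D_0=0$ and
\begin{equation}
\label{eq:dp}
D_i=\min_{0\le j<i}\big\{D_j+\lcm(T_{j+1},\dots,T_i)\big\}.
\end{equation}
The number $D$ depends on the periods alone. It bounds the fluctuation of the AoI, and is in turn bounded by the mean AoI under any choice of offsets.

\begin{theorem}
\label{th:quad}
Every non-trivial line satisfies
\begin{equation}
\label{eq:D}
\amax-\amin\le D\le \frac{48\,\mu\,(2\mu+T_1)}{\tau}.
\end{equation}
Hence every line, of any length, satisfies
\begin{equation}
\label{eq:quad}
\amax\le\mu+\frac{48\,\mu\,(2\mu+T_1)}{\tau}.
\end{equation}
\end{theorem}

All proofs are given in the appendix. The idea behind \eqref{eq:D} is that a group of clocks with common period $L$ acts like a single clock of period $L$ if most traces leave it in the same residue class. We extend such a group for as long as possible. The clock that ends it must then cause a mean wait of order at least $\tau L/(\mu+T_1)$, and all mean waits together are at most $\mu$.

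The bound is simplest if the age of the update in use is observed at all real times, and not only at the start of a cycle. That age has mean $M=\mu+T_1/2$ and supremum $\amax+T_1$. Since $\tau\le2M$, \eqref{eq:quad} shows that the supremum is at most $100M^2/\tau$.

\section{Results for Worst-Case Lines}

The quadratic growth in Theorem~\ref{th:quad} does occur, even among clocks that run at nearly the same rate.

\begin{theorem}
\label{th:example}
For every integer $n\ge2$ there is a line with $m=2n(n+1)-1$ units, three distinct periods and spread $1+1/n$ such that
\begin{equation}
\mu\le2(n+1)\tau,\qquad \amax\ge n(n+1)\tau .
\end{equation}
\end{theorem}

In these lines $\amax\ge\mu^2/(8\tau)$. On average the data are $O(\sqrt m)$ periods old, but in some cycles they are more than $m/2$ periods old.

The construction has two parts. Two slightly different periods in alternation imitate a clock that is $n$ times slower, much like a vernier scale. Between two such imitated clocks we put one further clock, which on rare occasions makes the trace miss a slow tick. The offsets are chosen so that each miss causes the next one.

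Varying the parameters gives the worst case in general. Let $\rho(m,R)$ be the supremum of $\amax/\mu$ over all lines with $m$ units and spread at most $R$, and let
\begin{equation}
F(m,R)=R+\min\big\{m(R-1),\sqrt{mR}\big\}.
\end{equation}

\begin{theorem}
\label{th:ratio}
For all $m\ge3$ and all real $R\ge1$,
\begin{equation}
\tfrac1{12}F(m,R)\le\rho(m,R)\le80\,F(m,R).
\end{equation}
\end{theorem}

The order of the ratio is therefore as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c}
Bound $R$ on the spread & Order of $\rho(m,R)$\\ \hline
$1\le R\le1+1/m$ & $1$\\
$1+1/m\le R\le1+1/\sqrt m$ & $m(R-1)$\\
$1+1/\sqrt m\le R\le m$ & $\sqrt{mR}$\\
$R\ge m$ & $R$
\end{tabular}
\end{center}
A tolerance on the periods guarantees a bounded ratio only if it is $O(1/m)$. A tolerance of $1/\sqrt m$ is already as harmful, in order of magnitude, as a factor of $2$. For the three units of \cite{SW} the worst ratio is $\Theta(R)$. This does not contradict the factor $2$ mentioned above, which refers to the approximation $X/2+c$. In our three-unit examples with large $R$, the true mean is much smaller than that approximation.

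\section{Approximation Error}

A bound on $\amax$ may of course use all periods and offsets, and not only the mean. Theorem~\ref{th:quad} suggests one. Evaluate the single value $\alpha_0$ by \eqref{eq:trace}, compute $D$ by \eqref{eq:dp}, and put
\begin{equation}
U=\begin{cases}\alpha_0&\text{if the line is trivial,}\\ \alpha_0+D&\text{otherwise.}\end{cases}
\end{equation}

\begin{corollary}
\label{co:alg}
The number $U$ can be computed in time polynomial in the binary length of the parameters. For every line with spread at most $R$,
\begin{equation}
\amax\le U\le80\,F(m,R)\,\amax .
\end{equation}
In particular, $U\le320\,m^{(1+\beta)/2}\amax$ if the spread is at most $2m^\beta$ with $0\le\beta\le1$.
\end{corollary}

Although $D$ ignores the offsets, no efficient method achieves a smaller exponent unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}
\label{th:hard}
Fix a rational $\beta\in[0,1]$ and $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every line with spread at most $2m^\beta$, a number $U'$ with
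\begin{equation}
\label{eq:hard}
\amax\le U'\le m^{(1+\beta)/2-\varepsilon}\,\amax .
\end{equation}
This remains true if all periods are at most $2m^5$.
\end{theorem}

The case $\beta=0$ concerns periods within a factor $2$ of each other. Even there, any efficiently computable extension of the upper bound of \cite{SW} to $m$ units must on some lines be too large by a factor exceeding $m^{1/2-\varepsilon}$, unless $\mathrm P=\mathrm{NP}$.

\section{Conclusion}

For lossless clocked lines with arbitrary offsets, we determined the worst ratio of largest to mean AoI up to absolute constants. When the periods lie within a factor $2$, it has order $\sqrt m$. Assuming $\mathrm P\ne\mathrm{NP}$, the exponent $1/2$ is then also the best possible for approximating the largest AoI in polynomial time. We have not optimized the constants.

\section{Appendix}

We first remove the hop delays. Adding $i-1$ to both $\Delta_i$ and $t_i$ turns \eqref{eq:trace} into
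\begin{equation}
w_{i+1}=(t_i-\Delta_{i+1})\bmod T_{i+1},\qquad t_{i+1}=t_i-w_{i+1}.
\end{equation}
In this \emph{instant form}, each clock rounds the time down to one of its ticks, and $\alpha_k=w_2+\dots+w_m$. The change is reversible, lowers every $\alpha_k$ by $m-1$, and does not affect $D$. All our upper bounds on $D$ increase with $\mu$, so it suffices to prove them in instant form. We use the instant form unless we say otherwise.

Let $H=\lcm(T_1,\dots,T_m)$. Draw a real number $t$ uniformly from $[0,H)$, and let $t_1$ be the last tick of unit $1$ not after $t$. Modulo $H$, all ticks of unit $1$ are equally likely. The $t_i$ and $w_i$ are now random variables, with
\begin{equation}
\label{eq:means}
\sum_{i=2}^m\E{w_i}=\mu,\qquad \E{t-t_i}\le M:=\mu+\frac{T_1}2 .
\end{equation}

\begin{lemma}
\label{le:range}
Every line satisfies $\amax-\amin\le D$.
\end{lemma}
\begin{proof}
Let $L_1,\dots,L_p$ be the charges of an optimal grouping, in order. Let $(t_i^\circ)$ be a trace with AoI $\amin$, and $(t_i)$ any trace. Put $x_0=t_1-t_1^\circ$, and let $x_r$ be the largest multiple of $L_r$ not exceeding $x_{r-1}$. For $i$ in group $r$, put $s_i=t_i^\circ+x_r$.

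Each $s_i$ is a tick of unit $i$, and $t_1\ge s_1\ge\dots\ge s_m$. Since $t_{i+1}$ is the last tick of unit $i+1$ not after $t_i$, induction gives $t_i\ge s_i$. Therefore
\[
t_1-t_m\le t_1-s_m=\amin+x_0-x_p\le\amin+D .\qedhere
\]
\end{proof}

\begin{lemma}
\label{le:quarter}
Every non-trivial line satisfies $\mu\ge\tau/4$.
\end{lemma}
\begin{proof}
Let $i$ be the first index with $T_i\nmid T_1$. Then $t_{i-1}$ grows by $T_1$ in each cycle. So $w_i$ takes $\kappa=T_i/\gcd(T_1,T_i)\ge2$ non-negative values equally often, and these are $T_i/\kappa$ apart. Hence $\E{w_i}\ge T_i(\kappa-1)/(2\kappa)\ge\tau/4$.
\end{proof}

\begin{lemma}
\label{le:sparse}
Let $L$ divide $H$, and let $\mathcal C$ be a union of $j\ge1$ residue classes modulo $L$. Then for every $i$,
\begin{equation}
\Pr[t_i\in\mathcal C]\le\sqrt{2Mj/L}.
\end{equation}
In particular, $T_i\le2M$.
\end{lemma}
\begin{proof}
Write $p=\Pr[t_i\in\mathcal C]$. If $t_i\in\mathcal C$ and $t-t_i\le z$, then $t\in\mathcal C+[0,z]$, which has probability at most $jz/L$. So $\Pr[t-t_i>z]\ge p-jz/L$. Integration over $0\le z\le pL/j$ gives $M\ge p^2L/(2j)$. For the last claim, let $\mathcal C$ be the set of ticks of unit $i$.
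\end{proof}

Consider a group of consecutive units with last unit $i$, and let $L$ be the least common multiple of its periods. We call the group \emph{locked} if $L\le8M$ and some residue class $\mathcal C$ modulo $L$ satisfies
\begin{equation}
\label{eq:locked}
\Pr[t_i\in\mathcal C]\ge1-\frac{L}{32M}.
\end{equation}
By Lemma~\ref{le:sparse}, a single unit is always locked.

\begin{lemma}
\label{le:locked}
Suppose that this group is locked, that $i<m$, and that the group obtained by adding unit $i+1$ is not locked. Then
\begin{equation}
\E{w_{i+1}}\ge\frac{T_{i+1}L}{64M}.
\end{equation}
\end{lemma}
\begin{proof}
Put $g=\gcd(L,T_{i+1})$ and $\kappa=T_{i+1}/g$. The enlarged group has least common multiple $\kappa L$. The class $\mathcal C$ splits into $\kappa$ classes modulo $\kappa L$. On each of them the function $x\mapsto(x-\Delta_{i+1})\bmod T_{i+1}$ is constant. Its $\kappa$ values are distinct and congruent modulo $g$. We can thus label the classes $\mathcal C_0,\dots,\mathcal C_{\kappa-1}$ so that
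\begin{equation}
t_i\in\mathcal C_j\quad\Longrightarrow\quad w_{i+1}\ge jg .
\end{equation}

Suppose first that $\kappa L\le8M$. If $t_i\in\mathcal C_0$, then $t_{i+1}$ lies in one fixed class modulo $\kappa L$. As the enlarged group is not locked,
\[
\Pr[t_i\in\mathcal C_0]<1-\frac{\kappa L}{32M}.
\]
Comparison with \eqref{eq:locked} shows that $\kappa\ge2$ and that $t_i\in\mathcal C\setminus\mathcal C_0$ with probability at least $(\kappa-1)L/(32M)$. Hence
\[
\E{w_{i+1}}\ge\frac{g(\kappa-1)L}{32M}\ge\frac{T_{i+1}L}{64M}.
\]

Suppose now that $\kappa L>8M$, and put $j=\lfloor\kappa L/(8M)\rfloor$. Then $1\le j\le\kappa$ and $j\ge\kappa L/(16M)$. By Lemma~\ref{le:sparse},
\[
\Pr[t_i\in\mathcal C_0\cup\dots\cup\mathcal C_{j-1}]\le\sqrt{\frac{2Mj}{\kappa L}}\le\frac12 ,
\]
while $\Pr[t_i\in\mathcal C]\ge3/4$ by \eqref{eq:locked}. So $w_{i+1}\ge jg$ with probability at least $1/4$, and $\E{w_{i+1}}\ge jg/4\ge T_{i+1}L/(64M)$.
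\end{proof}

The next lemma underlies all of our lower bounds. A \emph{block} is a sequence of clocks. It maps a time to the result of rounding it down to a tick of each clock in turn. To \emph{shift} a block by $z$ is to add $z$ to all of its offsets.

\begin{lemma}
\label{le:amp}
Let $q,n\ge1$ and $0\le\sigma<Q$ be integers with $q(q+1)\mid Q$. Suppose that a block of $b$ clocks maps $xQ$ to $xQ-\delta(x)$, where $\delta(x)\le Q$ for all $x\in\Z$. Let
\[
Y=\{x\in\Z:\delta(x)>\sigma\},
\]
and let $y(x)$ be the least integer $y\ge0$ with $x+y\in Y$, or $\infty$ if there is none. Then there is a line with
\[
(n+1)(2q-1)+nb
\]
units, each of period $Q/q$, $Q/(q+1)$ or a period of the block, whose receiver ticks at $(Q/q)\Z$. Its AoI at the tick $xQ+jQ/q$, where $0\le j<q$, equals
\begin{equation}
\label{eq:amp}
\frac{jQ}{q}+n\sigma+Q\max\{0,\,n-y(x)\}.
\end{equation}
\end{lemma}
\begin{proof}
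An \emph{aligner} is a block of $2q-1$ clocks with offset $0$ whose periods alternate between $Q/q$ and $Q/(q+1)$, starting with $Q/q$. We claim that it rounds every time down to a multiple of $Q$. By periodicity, consider a time in $[0,Q)$. The first clock maps it to $jQ/q$ for some $j\le q-1$. For $1\le j\le q-1$,
\[
\frac{j-1}{q}<\frac{j}{q+1}<\frac jq<\frac{j+1}{q+1}.
\]
So each further pair of clocks lowers $j$ by one until it reaches $0$, where it stays. This proves the claim.

The line starts with an aligner, whose first clock is the receiver. It is followed by stages $v=0,\dots,n-1$. Stage $v$ consists of the given block shifted by $-v(Q+\sigma)$ and an aligner shifted by $-(v+1)(Q+\sigma)$.

Suppose that the trace enters stage $v$ at time $x_vQ-v(Q+\sigma)$ with $x_v\in\Z$. For $v=0$ this holds with $x_0=x$. The trace then leaves the block at
\[
(x_v+1)Q+\big(\sigma-\delta(x_v)\big)-(v+1)(Q+\sigma).
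\]
Since $-Q\le\sigma-\delta(x_v)<Q$, it leaves the stage at time $x_{v+1}Q-(v+1)(Q+\sigma)$, where
\[
x_{v+1}=\begin{cases}x_v&\text{if }x_v\in Y,\\ x_v+1&\text{otherwise.}\end{cases}
\]
Hence $x_n=x+\min\{n,y(x)\}$. Subtracting the final time $x_nQ-n(Q+\sigma)$ from $xQ+jQ/q$ gives \eqref{eq:amp}.
\end{proof}

\begin{lemma}
\label{le:family}
Let $1\le q\le h$, $n\ge1$ and $m\ge2q(n+1)-1$ be integers, and let $\eta>0$. There are integers $Q$ and $S$ with $Q/(h+1)<S<Q/h$, and a line of $m$ units with periods in $\{Q/q,\,Q/(q+1),\,S\}$, such that, with hop delays included,
\begin{equation}
\label{eq:family}
\amax\ge nQ,\qquad \mu\le Q\Big(\frac{q-1}{2q}+\frac nh+\eta\Big).
\end{equation}
The spread of this line is at most $(h+1)/q$.
\end{lemma}
\begin{proof}
Take an integer $K>n$ and a positive multiple $Q$ of $q(q+1)(hK+1)$. Put $u=Q/(hK+1)$ and $S=Ku$, so that $Q=hS+u$. Use the block that consists of one clock with period $S$ and offset $u$. Then
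\[
\delta(x)=(xQ-u)\bmod S=u\cdot\big((x-1)\bmod K\big)<Q .
\]
For $\sigma=(K-2)u<Q/h$ we get $Y=K\Z$. Lemma~\ref{le:amp} gives a line with $2q(n+1)-1$ units. Repeating its last clock brings the length to $m$ without changing the AoI in instant form.

By \eqref{eq:amp}, the AoI is at least $nQ$ at $x=0$. Over a period, $j$ is uniform on $\{0,\dots,q-1\}$ and $y(x)$ is uniform on $\{0,\dots,K-1\}$. After restoring the hop delays we therefore have
\[
\mu=\frac{q-1}{2q}Q+n\sigma+\frac{n(n+1)}{2K}Q+m-1 .
\]
Choose $K$, and then $Q$, so large that $n(n+1)/(2K)$ and $(m-1)/Q$ are both at most $\eta/2$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:quad}}\\
The first inequality in \eqref{eq:D} is Lemma~\ref{le:range}. For the second, start a group with unit $1$ and add units as long as it stays locked. When a unit cannot be added, start a new group with it. Let $L_1,\dots,L_p$ be the resulting charges. Lemma~\ref{le:locked} applies to each group but the last, with a different wait $w_{i+1}$ each time. By \eqref{eq:means},
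\[
\frac{\tau}{64M}(L_1+\dots+L_{p-1})\le\mu .
\]
The last group is locked, so $L_p\le8M\le32M\mu/\tau$ by Lemma~\ref{le:quarter}. Thus $D\le96M\mu/\tau$, which is \eqref{eq:D}. Finally, \eqref{eq:quad} follows from $\amin\le\mu$ for non-trivial lines, and from $\amax=\mu$ for trivial ones. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:example}}\\
Apply Lemma~\ref{le:family} with $q=h=n$ and $\eta=1/2$. Since $q\ge2$, all three periods $Q/(n+1)<S<Q/n$ occur. So $Q=(n+1)\tau$, and \eqref{eq:family} gives $\mu\le2Q$ and $\amax\ge nQ$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:ratio}}\\
Write $G=\min\{m(R-1),\sqrt{mR}\}$, so that $F(m,R)=R+G$.

\emph{Upper bound.} Trivial lines have ratio $1$. Since $\amax\le\mu+D$, it suffices to show for non-trivial lines that
\begin{equation}
\label{eq:DF}
1+D/\mu\le80(R+G).
\end{equation}
Grouping the units singly gives $D\le mR\tau$. Use this bound if $\mu/\tau\ge\sqrt{mR}/10$, and \eqref{eq:D} otherwise. In both cases
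\[
D/\mu\le10\sqrt{mR}+48R .
\]
This proves \eqref{eq:DF} if $G=\sqrt{mR}$. For $R\ge2$ that is always the case, because $m(R-1)\ge mR/2\ge\sqrt{mR}$. It remains to treat $G=m(R-1)$ with $R<2$.

Consider an index $i$ with $T_i\ne T_{i+1}$, and for real $x$ define
\[
\varphi(x)=x-\Delta_{i+1}-\frac{T_{i+1}}{T_i}(x-\Delta_i).
\]
Since $t_i$ is a tick of unit $i$, we have $\varphi(t_i)\equiv w_{i+1}$ modulo $T_{i+1}$. The slope of $\varphi$ is non-zero and at most $R-1$ in absolute value. Moreover, $\varphi(H)-\varphi(0)$ is a multiple of $T_{i+1}$, so $\varphi(t)$ is uniform modulo $T_{i+1}$. With $\|\cdot\|$ denoting the distance to $T_{i+1}\Z$,
\[
w_{i+1}\ge\|\varphi(t_i)\|\ge\|\varphi(t)\|-(R-1)(t-t_i).
\]
Taking expectations yields
\begin{equation}
\label{eq:change}
\E{w_{i+1}}\ge\tau/4-(R-1)M .
\end{equation}

Let $c\ge1$ be the number of such indices $i$. If $(R-1)M\le\tau/8$, then \eqref{eq:change} gives $c\le8\mu/\tau$. Grouping the runs of equal periods then gives $D\le2\tau(c+1)\le32\mu$. Otherwise $\tau<8(R-1)M$. Since $M\le\mu+\tau\le5\mu$ by Lemma~\ref{le:quarter}, we get $D\le2m\tau\le80m(R-1)\mu$. In both cases \eqref{eq:DF} holds.

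\emph{Lower bound.} Write $\rho=\rho(m,R)\ge1$. We show $\rho\ge R/3$ and $\rho\ge G/9$, which together give $R+G\le12\rho$. We use that $\lfloor z\rfloor-1\ge z/3$ for $z\ge2$.

Let $q,n\ge1$ be integers with $q(R-1)\ge1$ and $2q(n+1)-1\le m$. Put $h=\lfloor qR\rfloor-1$. Then $h\ge q$, $h\ge qR/3$ and $(h+1)/q\le R$. Lemma~\ref{le:family} with $\eta\to0$ gives
\begin{equation}
\label{eq:rho}
\frac1\rho\le\frac{q-1}{2qn}+\frac{3}{qR}.
\end{equation}
For $R\ge2$, the choice $q=n=1$ shows $\rho\ge R/3$. For $R<2$ this follows from $\rho\ge1$.

The bound $\rho\ge G/9$ is now clear if $G<8$. It is also clear if $R>m$, since then $G\le R$. In the remaining case $8\le G\le m$. Choose
\[
q=\lceil m/G\rceil\le2m/G,\qquad n=\lfloor m/(2q)\rfloor-1 .
\]
Then $q(R-1)\ge1$ and $2q(n+1)\le m$. From $m/(2q)\ge G/4\ge2$ we get $n\ge1$ and $n\ge G/12$. Also $qR\ge mR/G\ge G$. So \eqref{eq:rho} gives $1/\rho\le6/G+3/G$. \qed

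\medskip
\noindent\textbf{Proof of Corollary~\ref{co:alg}}\\
The recursions \eqref{eq:trace} and \eqref{eq:dp} take $O(m^2)$ arithmetic and lcm operations on integers of polynomial length. For a trivial line, $U=\amax$. Otherwise Lemma~\ref{le:range} gives $U\ge\amax$, and
\[
U\le\amax+D\le(1+D/\mu)\,\amax ,
\]
so \eqref{eq:DF} applies. Finally, $F(m,2m^\beta)\le4m^{(1+\beta)/2}$ for $0\le\beta\le1$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:hard}}\\
We may assume that $\varepsilon$ is rational and less than $1/2$. We reduce from 3SAT, with distinct variables in each clause, and begin with the encoding of \cite{SM}. Give the $i$-th variable the $i$-th odd prime $p_i$. Forbid the residues $2,\dots,p_i-1$ modulo $p_i$, and read the residues $0$ and $1$ as truth values. For each clause, forbid the one residue class modulo the product of its primes that falsifies it. By the Chinese remainder theorem, the formula is satisfiable exactly if the resulting system
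\begin{equation}
\label{eq:incong}
z\not\equiv a_j\pmod{K_j},\qquad j=1,\dots,s,
\end{equation}
has an integer solution $z$. Here $s$ is polynomial in the size of the formula. All $K_j$ are odd, and $K_j\le(s+2)^3$ because $s\ge p_i-2$ for every $i$.

\emph{Parameters.} Let $h$ be the least power of two with $h^\varepsilon>10s(s+1)$. In particular $h>s$. Put
\begin{equation}
\begin{aligned}
q&=\big\lceil h^{(1-\beta)/(1+\beta)}\big\rceil\le h,\\
m&=(h+1)(2q-1)+2sh .
\end{aligned}
\end{equation}
Then
\begin{equation}
\label{eq:m}
h^{2/(1+\beta)}\le hq\le m\le10s\,h^{2/(1+\beta)}.
\end{equation}
Let $2^e$ be the least power of two that is at least $m^3$, so that $2^e\ge K_j$ for all $j$. Let $e_j\ge0$ be maximal with $K_j2^{e_j}\le2^e$. Define
\[
V=q(q+1)2^e,\quad S_j=q(q+1)K_j2^{e_j},\quad Q=hV .
\]
Then $V/2<S_j\le V$ and $m\le Q\le2m^5$. Since $K_j$ is odd, $S_j$ divides $zV$ exactly if $K_j$ divides $z$.

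\emph{The block.} It consists of $s$ pairs of clocks. Pair $j$ is a clock with period $S_j$ and offset $(a_j-j+1)V$, followed by a clock with period $V$ and offset $0$. If $z\equiv a_j-j+1\pmod{K_j}$, then $zV$ is a tick of both clocks and is left unchanged. Otherwise the first clock lowers it by a positive amount less than $V$, and the pair maps $zV$ to $(z-1)V$.

So the block lowers the time $xQ=xhV$ by an amount $\delta(x)\in\{0,V,\dots,sV\}$, which is less than $Q$. We have $\delta(x)=sV$ exactly if every pair lowers the time, that is, if
\[
xh-(j-1)\not\equiv a_j-j+1\pmod{K_j}\quad\text{for all }j .
\]
This says that $z=xh$ solves \eqref{eq:incong}. Put $\sigma=(s-1)V$. Since $h$ is invertible modulo the product of the $K_j$, the set $Y$ of Lemma~\ref{le:amp} is non-empty exactly if the formula is satisfiable.

\emph{The line.} Apply Lemma~\ref{le:amp} with $n=h$ and $b=2s$, and restore the hop delays. The line has $m$ units and is constructed in polynomial time. Its periods lie in $[V/2,\,hV/q]$. So they are at most $2m^5$, and by \eqref{eq:m} the spread is at most
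\[
2h/q\le2h^{2\beta/(1+\beta)}\le2m^\beta .
\]

If the formula is satisfiable, then \eqref{eq:amp} with $x\in Y$ gives $\amax\ge hQ$. If it is not, then $Y$ is empty and
\[
\amax\le Q+h\sigma+m-1\le(s+1)Q .
\]
By \eqref{eq:m}, $m\ge h$ and the choice of $h$,
\[
m^{(1+\beta)/2-\varepsilon}\le10s\,h^{1-\varepsilon}<\frac{h}{s+1}.
\]
Hence any $U'$ that satisfies \eqref{eq:hard} is at least $hQ$ in the first case and less than $hQ$ in the second. Computing it would decide 3SAT. \qed

\end{document}
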